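# Consistency of Nearest Neighbor Divergence Estimators by Counting Points in Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Póczos, Xiong and Schneider (2011) stated that their fixed-$k$ nearest neighbor estimators of the Rényi and $L_2$ divergences are asymptotically unbiased and mean square consistent. Existing proofs of such results control unbounded, dependent summands through uniform integrability or the Efron–Stein inequality. We give a short proof that needs neither. We write the estimator itself as an integral of $[0,1]$-valued statistics that count points in balls of deterministic radius, and then apply Minkowski's inequality and dominated convergence. The only probabilistic inputs are the Poisson limit of the multinomial distribution and two binomial tail bounds. The Rényi theorem holds as stated. The $L_2$ estimator is asymptotically unbiased for all $k\ge3$ and mean square consistent for all $k\ge5$. For $k=3,4$, which the original statement allows, we show that its mean squared error is infinite.

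## 1 Introduction

Suppose that we have measured the galaxies of two clusters and want a number that says how different the two populations are. One inexpensive answer is to take each galaxy of the first cluster, compare its distances to its $k$th nearest neighbors in the two clusters, and average. Póczos et al. (2011) used such averages to embed, cluster and classify distributions. Why should the averages converge? When $k$ is fixed, the summands remain random in the limit. They are also dependent, and they blow up when sample points nearly coincide.

Póczos et al. (2011) outline a proof in which the rescaled neighbor volumes converge weakly to Erlang variables. The passage to moments then requires asymptotic uniform integrability and a uniform version of Lebesgue's differentiation lemma. This approach goes back to Leonenko et al. (2008) in the one-sample case.[^1] Póczos and Schneider (2011) developed it for the Rényi divergence. Sutherland et al. (2012) extended it to general exponents $a,b$, with mean square consistency for $k>2\max(|a|,|b|)+1$. Bulinski and Dimitrov (2021) also combine weak convergence with uniform integrability, for the Kullback–Leibler divergence, and Ryu et al. (2022) base estimators for many functionals on the Erlang limit.

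Two other approaches are available. Singh and Póczos (2016) bound the bias under Hölder conditions. Following Biau and Devroye (2015), they bound the variance using the Efron–Stein inequality and a geometric bound on how many points can share a neighbor. Penrose and Yukich (2011) give a brief proof for one sample under the support condition used here. It verifies a higher moment bound and then invokes their law of large numbers for stabilizing functionals (Penrose and Yukich, 2003), which rests on a coupling with Poisson processes.

In this paper we apply the layer-cake formula to the estimator *before taking any expectation*. Random radii become deterministic radii, and unbounded summands become indicators. Every limit in the sample sizes is then computed for variables bounded by one. We do not need a higher moment, a truncation, a variance inequality, or separate treatments of bias and variance.

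We have not found this argument in the literature on these estimators, but its ingredients are known. Our counting statistic is essentially an empirical distribution function of neighbor volumes, like the one studied by Bickel and Breiman (1983). Lemma 6 is a two-sample version of the law of large numbers for vertex degrees in Penrose (2003, Chapter 4). Lemma 7 and the upper tail estimate in Lemma 8 have close counterparts in Penrose and Yukich (2011). Bounding an integrated empirical distribution function by integrals of square roots of tail probabilities is familiar from del Barrio et al. (1999).

Our contributions are (i) a single elementary proof of both theorems of Póczos et al. (2011), and (ii) the exact range of $k$ for convergence in each $L_r$ norm, which corrects their $L_2$ theorem at $k=3,4$.

Section 2 fixes the setting. Section 3 recalls the estimators and states the theorems, and Section 4 contains the complete proofs. We close with a short discussion.

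[^1]: Penrose and Yukich (2011) show that one claim of that paper fails, precisely because weak convergence does not imply convergence of moments.

## 2 Formal Problem Definition

Let $p$ and $q$ be densities on $\mathbb R^d$, and let $\mathcal M=\operatorname{supp}(p)$. As in Póczos et al. (2011), the quantities to be estimated are integrals over $\mathcal M$.

**Definition 1.** *For $\alpha\in\mathbb R\setminus\{1\}$, put $D_\alpha\doteq\int_{\mathcal M}p^\alpha q^{1-\alpha}$. The Rényi-$\alpha$ divergence is $(\alpha-1)^{-1}\log D_\alpha$.*

**Definition 2.** *Put $L^2\doteq\int_{\mathcal M}(p-q)^2$. When $q$ vanishes outside $\mathcal M$, its square root is the $L_2$ divergence.*

We observe independent i.i.d. samples $X_1,\dots,X_N$ from $p$ and $Y_1,\dots,Y_M$ from $q$. The integer $k\ge1$ is fixed, with $N>k$ and $M\ge k$. Limits are taken as $N,M\to\infty$, with no relation between $N$ and $M$. We write $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$.

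The following conditions are in force throughout.

- **(A1)** $\mathcal M$ is a finite union of bounded convex sets, and $q$ vanishes almost everywhere outside some bounded set.
- **(A2)** There are constants $0<\delta\le\Lambda<\infty$ such that $p,q\le\Lambda$ everywhere and $p,q\ge\delta$ on $\mathcal M$.
- **(A3)** The restrictions of $p$ and $q$ to $\mathcal M$ are continuous.

These follow from the hypotheses of Póczos et al. (2011). In particular, their standing assumption that $\int(p-q)^2$ equals the integral over $\mathcal M$ forces $q=0$ almost everywhere outside $\mathcal M$. Remark 9 weakens the conditions further.

## 3 The Divergence Estimators

Let $\rho_k(X_n)$ be the distance from $X_n$ to its $k$th nearest neighbor among the other $X_j$. Let $\nu_k(X_n)$ be the distance to its $k$th nearest neighbor among the $Y_j$. With $c$ denoting the volume of the unit ball, set

$$U_n\doteq(N-1)\,c\,\rho_k^d(X_n),\qquad V_n\doteq M\,c\,\nu_k^d(X_n),\qquad T_{a,b}\doteq\frac1N\sum_{n=1}^N U_n^aV_n^b .$$

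Almost surely $U_n,V_n\in(0,\infty)$. For $a>-k$, write $\gamma_a\doteq\Gamma(k+a)/\Gamma(k)$. In this notation the estimators (7) and (8) of Póczos et al. (2011) are

$$\widehat D_\alpha=\frac{T_{1-\alpha,\,\alpha-1}}{\gamma_{1-\alpha}\,\gamma_{\alpha-1}}\qquad(k>|\alpha-1|),\tag{1}$$

$$\widehat L^2=\frac{T_{-1,0}}{\gamma_{-1}}-\frac{2\,T_{0,-1}}{\gamma_{-1}}+\frac{T_{1,-2}}{\gamma_1\gamma_{-2}}\qquad(k\ge3).\tag{2}$$

We keep the original numbering for the two main theorems.

**Theorem 3** ($L_2$ divergence estimator). *If $k\ge3$, then $\mathbb E[\widehat L^2]\to L^2$. If $k\ge5$, then $\mathbb E[(\widehat L^2-L^2)^2]\to0$. If $k\in\{3,4\}$, then $\mathbb E[(\widehat L^2-L^2)^2]=\infty$ for all $N$ and $M$.*

The original statement asserts mean square consistency whenever $k>2$. Theorem 3 proves this in every case in which it is true.

**Theorem 4** (Rényi divergence estimator). *If $k>|\alpha-1|$, then $\mathbb E[\widehat D_\alpha]\to D_\alpha$. If $k>2|\alpha-1|$, then also $\mathbb E[(\widehat D_\alpha-D_\alpha)^2]\to0$.*

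Both are consequences of one statement about $T_{a,b}$.

**Theorem 5** (Power statistics). *Let $a,b\in\mathbb R$ and $1\le r<\infty$.*

*(i) If $k+ra>0$ and $k+rb>0$, then $\|T_{a,b}\|_r<\infty$ for all $N,M$, and*

$$\|T_{a,b}-\theta_{a,b}\|_r\to0,\qquad\text{where }\ \theta_{a,b}\doteq\gamma_a\gamma_b\int_{\mathcal M}p^{1-a}q^{-b}.$$

*(ii) Otherwise $\|T_{a,b}\|_r=\infty$ for all $N,M$.*

## 4 Consistency Proofs

Let $\mathcal B(x,v)$ denote the closed ball with center $x$ and *volume* $v$. Let $\mathcal M^\circ$ be the union of the interiors of the convex sets in (A1). The boundary of a convex set has measure zero, so $X_n\in\mathcal M^\circ$ almost surely.

### 4.1 Counting Based Form of the Estimators

For $a\ne0$, let $\mu_a$ be the measure $|a|s^{a-1}\,\mathrm ds$ on $(0,\infty)$, and let $\mu_0$ be the unit mass at $0$. For every $u>0$,

$$u^a=\begin{cases}\mu_a\big([0,u)\big),&a\ge0,\\ \mu_a\big([u,\infty)\big),&a<0.\end{cases}\tag{3}$$

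Correspondingly, let $J_a=\{0,\dots,k-1\}$ if $a\ge0$, and $J_a=\{k,k+1,\dots\}$ if $a<0$. For $s,t\ge0$, define the counts

$$\xi_n(s)\doteq\#\Big\{j\ne n:X_j\in\mathcal B\big(X_n,\tfrac s{N-1}\big)\Big\},\qquad \eta_n(t)\doteq\#\Big\{j:Y_j\in\mathcal B\big(X_n,\tfrac tM\big)\Big\},$$

and put

$$I_n(s,t)\doteq\mathbf 1\{\xi_n(s)\in J_a,\ \eta_n(t)\in J_b\},\qquad H(s,t)\doteq\frac1N\sum_{n=1}^NI_n(s,t).$$

We have $\xi_n(s)<k$ exactly when $s<U_n$, and $\eta_n(t)<k$ exactly when $t<V_n$. Hence (3) gives, almost surely,

$$T_{a,b}=\iint H(s,t)\,\mathrm d\mu_a(s)\,\mathrm d\mu_b(t).\tag{4}$$

The target has the same form, with Poisson variables in place of the counts. Let $\pi_a(\lambda)\doteq\sum_{j\in J_a}e^{-\lambda}\lambda^j/j!$, and let $G$ have density $z^{k-1}e^{-z}/\Gamma(k)$ on $(0,\infty)$. Integration by parts gives $\mathbb P(G>\lambda)=\sum_{j<k}e^{-\lambda}\lambda^j/j!$. Putting $u=G/\lambda$ in (3) and taking expectations, we obtain

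$$\int\pi_a(\lambda s)\,\mathrm d\mu_a(s)=\mathbb E\big[(G/\lambda)^a\big]=\gamma_a\lambda^{-a}\qquad(\lambda>0,\ a>-k).\tag{5}$$

Define

$$g_{s,t}(x)\doteq\pi_a\big(sp(x)\big)\,\pi_b\big(tq(x)\big),\qquad h(s,t)\doteq\int_{\mathcal M}g_{s,t}\,p .$$

For $a,b>-k$, (5) and Tonelli's theorem give

$$\theta_{a,b}=\iint h(s,t)\,\mathrm d\mu_a(s)\,\mathrm d\mu_b(t),\tag{6}$$

which is finite by (A2). It remains to compare $H$ with $h$. Both take values in $[0,1]$.

### 4.2 Pointwise Convergence and Domination

**Lemma 6** (Fixed radii). *For fixed $s,t\ge0$, we have $\mathbb E[(H(s,t)-h(s,t))^2]\to0$.*

*Proof.* We drop $s,t$ from the notation. Condition on $X_1=x$ and $X_2=x'$, where $x\neq x'$ lie in $\mathcal M^\circ$. For large $N$, the balls that define $\xi_1$ and $\xi_2$ are disjoint. Their probabilities $w,w'$ under $p$ satisfy $Nw\to\lambda\doteq sp(x)$ and $Nw'\to\lambda'\doteq sp(x')$, by (A3). So, with $m=N-2$, the conditional probability that $(\xi_1,\xi_2)=(i,j)$ is

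$$\frac{m!}{i!\,j!\,(m-i-j)!}\,w^i(w')^j(1-w-w')^{m-i-j}\ \longrightarrow\ \frac{e^{-\lambda}\lambda^i}{i!}\cdot\frac{e^{-\lambda'}(\lambda')^j}{j!}.$$

The same computation with $M,t,q$ applies to $(\eta_1,\eta_2)$, which is conditionally independent of $(\xi_1,\xi_2)$. Thus the four integer-valued counts converge in law to independent Poisson variables, and

$$\mathbb E\big[(I_1-h)(I_2-h)\mid X_1=x,\,X_2=x'\big]\to\big(g(x)-h\big)\big(g(x')-h\big).$$

The limit integrates to zero against $p(x)p(x')$. By exchangeability and bounded convergence,

$$\mathbb E[(H-h)^2]\le\frac1N+\big|\mathbb E[(I_1-h)(I_2-h)]\big|\to0.\qquad\blacksquare$$

**Lemma 7** (Mass of a ball). *There is $\kappa>0$ such that for $f\in\{p,q\}$, $x\in\mathcal M^\circ$ and $v\ge0$,*

$$\min(1,\kappa v)\le\int_{\mathcal B(x,v)}f\le\Lambda v.$$

*Proof.* The upper bound is immediate. Let $\Delta$ be the diameter of a bounded set that contains $\mathcal M$ and carries $q$, and let $R$ be the radius of the ball. If $R\ge\Delta$, the integral is $1$. Otherwise, let $C$ be one of the convex sets in (A1) whose interior contains $x$. The shrunken copy $x+(R/\Delta)(C-x)$ lies in both $C$ and the ball, and it has volume $v\operatorname{vol}(C)/(c\Delta^d)$. Take $\kappa$ to be the minimum of $\delta\operatorname{vol}(C)/(c\Delta^d)$ over the finitely many $C$ with nonempty interior. $\blacksquare$

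**Lemma 8** (Domination). *For all $N,M,s,t$, we have $\mathbb E[H(s,t)]\le\varphi_a(s)\varphi_b(t)$, where*

$$\varphi_a(s)\doteq\begin{cases}2^ke^{-\kappa s/2},&a\ge0,\\ \min(1,\Lambda s)^k,&a<0.\end{cases}$$

*Proof.* Given $X_1=x\in\mathcal M^\circ$, the counts $\xi_1(s)$ and $\eta_1(t)$ are independent binomial variables. The first has $m=N-1\ge k$ trials, and its success probability $w$ satisfies $\min(1,\kappa s/m)\le w\le\Lambda s/m$. A union bound gives

$$\mathbb P(\xi_1\ge k\mid x)\le\binom mk w^k\le(\Lambda s)^k.$$

If $w=1$, then $\xi_1<k$ is impossible. If $w<1$, then $mw\ge\kappa s$, and Markov's inequality gives

$$\mathbb P(\xi_1<k\mid x)\le2^k\,\mathbb E[2^{-\xi_1}\mid x]=2^k(1-w/2)^m\le2^ke^{-\kappa s/2}.$$

The same bounds hold for $\eta_1(t)$, with $m=M$. Multiply them and use $\mathbb E[H]=\mathbb E[I_1]$. $\blacksquare$

### 4.3 Proofs of Theorems 3–5

*Proof of Theorem 5(i).* Subtract (6) from (4). Minkowski's integral inequality, $\|\int Z_y\,\mathrm d\mu(y)\|_r\le\int\|Z_y\|_r\,\mathrm d\mu(y)$ (Folland, 1999, Theorem 6.19), and the bound $|H-h|\le1$ give

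$$\|T_{a,b}-\theta_{a,b}\|_r\le\iint\big(\mathbb E|H(s,t)-h(s,t)|\big)^{1/r}\,\mathrm d\mu_a(s)\,\mathrm d\mu_b(t).\tag{7}$$

By Lemma 6, the integrand tends to zero for each $(s,t)$. By Lemma 8, both $\mathbb E[H]$ and its limit $h$ are at most $\varphi_a(s)\varphi_b(t)$. The integrand is therefore at most $2\varphi_a(s)^{1/r}\varphi_b(t)^{1/r}$.

This bound is integrable. For $a\ge0$, the integral $\int\varphi_a^{1/r}\,\mathrm d\mu_a$ is finite because $\varphi_a$ decays exponentially. For $a<0$ it equals

$$|a|\int_0^\infty\min(1,\Lambda s)^{k/r}\,s^{a-1}\,\mathrm ds,$$

which is finite because $k/r+a>0$. The same holds for $b$. Hence the right side of (7) is finite, and it tends to zero by dominated convergence. $\blacksquare$

*Proof of Theorem 5(ii).* Suppose that $k+rb\le0$. The case $k+ra\le0$ is identical, with the roles of $U_1$ and $V_1$ exchanged. Condition on $X_1=x\in\mathcal M^\circ$. The event $\eta_1(t)\ge k$ occurs whenever $Y_1,\dots,Y_k$ all lie in $\mathcal B(x,t/M)$. By (3) and Lemma 7,

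$$\mathbb E[V_1^{rb}\mid x]\ge r|b|\int_0^\infty\min(1,\kappa t/M)^k\,t^{rb-1}\,\mathrm dt=\infty .$$

Since $U_1$ is positive and conditionally independent of $V_1$, and $T_{a,b}\ge U_1^aV_1^b/N$, it follows that $\mathbb E[T_{a,b}^r]=\infty$. $\blacksquare$

*Proof of Theorem 4.* Apply Theorem 5(i) to (1), with $a=1-\alpha$ and $b=\alpha-1$. The choice $r=1$ gives convergence of the mean, and $r=2$ gives convergence in mean square. $\blacksquare$

*Proof of Theorem 3.* By Theorem 5(i), the three terms of (2) converge to $\int_{\mathcal M}p^2$, $-2\int_{\mathcal M}pq$ and $\int_{\mathcal M}q^2$ in $\|\cdot\|_r$ whenever $k>2r$. These limits sum to $L^2$. Taking $r=1$ and $r=2$ proves the first two claims. If $k\in\{3,4\}$, the first two terms of (2) are square integrable by Theorem 5(i), while the third is not, by Theorem 5(ii). So $\widehat L^2$ is not square integrable. $\blacksquare$

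**Remark 9** (Weaker conditions). Continuity was used only to show that the average of $p$ or $q$ over a shrinking ball tends to its value at the center. By Lebesgue's differentiation theorem this holds almost everywhere for any density, so (A3) can be dropped.

Also, the proof of Theorem 5(i) needs the lower bound on $q$ and the boundedness of its support only when $b>0$. For $b<0$, Lemma 8 uses only the upper bound on $q$. For $b=0$, only $t=0$ matters, and the bound is trivial. In both cases (5) remains valid at $\lambda=0$, with $0^0=1$. The convergence claims for $\widehat L^2$, and for $\widehat D_\alpha$ with $\alpha<1$, therefore hold for every bounded density $q$.

## 5 Discussion and Conclusion

We proved consistency of both estimators from the identity (4). It places the dependence between summands in Lemma 6, where everything is bounded. It places their unboundedness in the deterministic measures $\mu_a$ and $\mu_b$, where only a tail bound for a single summand is needed. The Poisson limit that we use carries the same information as the Erlang limit of earlier proofs. The saving comes from applying it only to indicators.

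The bound (7) loses nothing in the range of $k$. Its dominating function is integrable exactly when $T_{a,b}$ has a finite $r$th moment. In particular, the condition $k>2|\alpha-1|$ of Póczos et al. (2011) is the best possible for the Rényi estimator, and $k\ge5$ is the correct condition for the $L_2$ estimator.

Our argument does not give rates of convergence. For these under smoothness assumptions, see Singh and Póczos (2016) and Ryu et al. (2022).

## References

Biau, G. and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method*. Springer.

Bickel, P. J. and Breiman, L. (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Annals of Probability*, 11:185–214.

Bulinski, A. and Dimitrov, D. (2021). Statistical estimation of the Kullback–Leibler divergence. *Mathematics*, 9(5):544. arXiv:1907.00196.

del Barrio, E., Giné, E., and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Annals of Probability*, 27:1009–1071.

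Folland, G. B. (1999). *Real Analysis*, 2nd edition. Wiley.

Leonenko, N., Pronzato, L., and Savani, V. (2008). A class of Rényi information estimators for multidimensional densities. *Annals of Statistics*, 36:2153–2182.

Penrose, M. D. (2003). *Random Geometric Graphs*. Oxford University Press.

Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13:277–303.

Penrose, M. D. and Yukich, J. E. (2011). Laws of large numbers and nearest neighbor distances. In *Advances in Directional and Linear Statistics*. arXiv:0911.0331.

Póczos, B. and Schneider, J. (2011). On the estimation of $\alpha$-divergences. In *AISTATS*, pages 609–617.

Póczos, B., Xiong, L., and Schneider, J. (2011). Nonparametric divergence estimation with applications to machine learning on distributions. In *UAI*. arXiv:1202.3758.

Ryu, J. J., Ganguly, S., Kim, Y.-H., Noh, Y.-K., and Lee, D. D. (2022). Nearest neighbor density functional estimation from inverse Laplace transform. *IEEE Transactions on Information Theory*, 68. arXiv:1805.08342.

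Singh, S. and Póczos, B. (2016). Finite-sample analysis of fixed-$k$ nearest neighbor density functional estimators. In *NIPS*, pages 1217–1225. arXiv:1606.01554.

Sutherland, D. J., Xiong, L., Póczos, B., and Schneider, J. (2012). Kernels on sample sets via nonparametric divergence estimates. arXiv:1202.0302.
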